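# A Short Proof of the Robust Approximate Optimality Theorem for Uncertain Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Li, Long and Peng characterized the robust ε-optimal solutions of an uncertain cone-constrained convex problem by a multiplier rule, assuming a robust type closed convex constraint qualification. We give a short proof of their theorem for continuous convex objective functions on locally convex spaces. The multipliers come from separating the cone generated by the strict epigraph of the objective from the polar of the constraint cone. Only the Hahn–Banach separation theorem is needed, and no Farkas lemma, Fenchel duality theorem or calculus rule for conjugates is used. Continuity of the objective is not written in the original statement. We show that the statement is false without it, and that every case in which the multipliers exist reduces to the continuous one.

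**Key words:** *approximate optimal solutions, robust optimization, constraint qualification, separation, homogenization*

**Mathematics Subject Classification:** *90C25, 90C31, 90C46*

## 1 Introduction

Numerical methods usually stop at a point that is optimal only up to a tolerance ε, so it is useful to have multiplier rules for such points. For convex problems these rules are written with ε-subdifferentials, see [1, 14]. When the constraints contain uncertain data, the robust approach [2] requires them to hold for all admissible values of the data. Multiplier rules for the resulting approximate solutions were obtained by Lee and Lee [11] in finite dimensions, and by Sun, Li, Long and Peng [16] in locally convex spaces.

To describe the problem, let $X$, $Y$ and $Z$ be real Hausdorff locally convex spaces. Let $C\subseteq X$ be a nonempty closed convex set, $K\subseteq Y$ a nonempty closed convex cone, and $\mathcal V\subseteq Z$ a nonempty uncertainty set. Given a convex function $f:X\to\mathbb R$ and a map $g:X\times Z\to Y$, the uncertain problem is

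$$
(\mathrm{UP})\qquad \inf\{f(x): g(x,v)\in -K,\ x\in C\},
$$

where $v\in\mathcal V$ is unknown. Its robust counterpart is

$$
(\mathrm{RUP})\qquad \inf\{f(x): g(x,v)\in -K\ \text{for all } v\in\mathcal V,\ x\in C\}.
$$

The main result of [16] is its Theorem 3.9. It describes the ε-optimal solutions of (RUP) when a certain cone $A\subseteq X^*\times\mathbb R$, built from the constraints, is convex and weak* closed. Conditions of this kind were studied in [6, 9, 10]. The proof in [16] rests on a robust Farkas lemma, stated there without proof as an extension of a result in [15], and on a representation of conjugate epigraphs from [8].

The shortest route to the required Farkas lemma that we know is the one followed by Dinh, Goberna and Volle [5, Lemmas 4.1, 4.2 and 4.4] for infinite convex systems. See also Dinh, Long and Yao [7, Proposition 2.1] for robust conic systems. That route has two stages. First, the closed convex hull of $A$ is identified with the epigraph of the support function of the feasible set, by means of the formulas for the conjugate of a supremum and of a sum. Second, the objective is added by the exact sum formula, which is a form of Fenchel duality.

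The aim of this paper is to replace both stages by one direct argument. We leave $A$ unidentified and separate its polar cone from the cone generated by the strict epigraph of $f$. The separating functional then belongs to $A$, because a closed convex cone equals its bipolar, and it supplies all the multipliers at once.

The ingredients are classical. Homogenization, and the reading of a conjugate epigraph as a set of affine minorants, are in Rockafellar [12, Sections 8, 12 and 14], and homogenization is used systematically by Brinkhuis [3]; see also [4]. Separating an epigraph from a convex set is the usual way to prove Fenchel duality. The polar of the constraint cone also occurs in the proof of [5, Theorem 4.3]. Our contribution is the way these are combined, which we have not found in the literature.

One hypothesis needs comment. We assume that $f$ is continuous, as [16] does in its multi-objective section. In the statement of [16, Theorem 3.9], however, $f$ is only convex. The two assumptions agree in finite dimensions. In general the statement without continuity is false, and we show that adding continuity loses none of its valid cases.

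Section 2 fixes the notation and recalls the separation theorem. Section 3 contains the proof. Section 4 treats objectives that are not continuous.

## 2 Preliminaries

The dual $X^*$ carries the weak* topology, and $X^*\times\mathbb R$ carries the product topology. We write $\delta_C$ for the function equal to $0$ on $C$ and to $+\infty$ elsewhere, and

$$
K^*:=\{\lambda\in Y^*:\langle\lambda,y\rangle\ge0\ \text{for all }y\in K\},\qquad (\lambda g)(x,v):=\langle\lambda,g(x,v)\rangle .
$$

Throughout, $g(\cdot,v)$ is assumed to be continuous and $K$-convex for each $v\in\mathcal V$. Thus $(\lambda g)(\cdot,v)$ is continuous and convex for each $\lambda\in K^*$.

An *affine function* will always mean a continuous one. We identify $(x^*,\alpha)\in X^*\times\mathbb R$ with the affine function $h=\langle x^*,\cdot\rangle-\alpha$, call $x^*$ its *slope*, and put

$$
\hat h(x,t):=\langle x^*,x\rangle-t\alpha,\qquad\text{so that}\qquad \hat h(x,1)=h(x).
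$$

The continuous linear functionals on $X\times\mathbb R$ are the maps $\hat h$. Those on $X^*\times\mathbb R$ are the maps $h\mapsto\hat h(x,t)$ with $(x,t)\in X\times\mathbb R$.

Let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be finite at $\bar x$, and let $\eta\ge0$. In this notation, the definitions of the conjugate $\varphi^*(x^*)=\sup_x\{\langle x^*,x\rangle-\varphi(x)\}$ and of the $\eta$-subdifferential read

$$
\operatorname{epi}\varphi^*=\{h \text{ affine}: h\le\varphi\},\tag{2.1}
$$

$$
\partial_\eta\varphi(\bar x)=\{\text{slope of }h:\ h\text{ affine},\ h\le\varphi,\ \varphi(\bar x)-h(\bar x)=\eta\}.\tag{2.2}
$$

We shall use the following form of the Hahn–Banach theorem.

**Lemma 2.1** ([13, Theorem 3.4(a)]). *Let $G$ and $D$ be disjoint nonempty convex subsets of a locally convex space, with $G$ open. Then some continuous linear functional $L$ satisfies $L(z)>\sup_D L$ for all $z\in G$.*

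If $D$ is a cone, this supremum is $0$, since it is finite. We recall two standard special cases.

**(a)** If $D$ is nonempty, closed and convex and $z\notin D$, then $L(z)>\sup_DL$ for some continuous linear $L$. Here $G$ is an open convex neighbourhood of $z$ that misses $D$.

**(b)** If $\varphi:X\to\mathbb R$ is continuous and convex and $x\in X$, then some affine $b\le\varphi$ satisfies $b(x)=\varphi(x)$. Here $G=\{(y,r):r>\varphi(y)\}$ and $D=\{(x,\varphi(x))\}$. The coefficient of $r$ in $L$ is positive, as one sees by taking $y=x$.

## 3 Robust Approximate Optimality Conditions

We begin with the notions used in [16].

**Definition 3.1.** The robust feasible set is
$$
\mathcal F:=\{x\in C: g(x,v)\in-K\text{ for all }v\in\mathcal V\}.
$$
For $\varepsilon\ge0$, a point $\bar x\in\mathcal F$ is a *robust ε-optimal solution* of (UP) if $f\ge f(\bar x)-\varepsilon$ on $\mathcal F$.

**Definition 3.2.** The *robust type closed convex constraint qualification* (RCCCQ) is the requirement that

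$$
A:=\bigcup_{v\in\mathcal V,\ \lambda\in K^*}\operatorname{epi}\big((\lambda g)(\cdot,v)\big)^*+\operatorname{epi}\delta_C^*
$$

be convex and weak* closed.

By (2.1), the elements of $A$ are the sums $b+c$ of affine functions with $b\le(\lambda g)(\cdot,v)$ and $c\le\delta_C$, for some $v\in\mathcal V$ and $\lambda\in K^*$. In particular, $A$ is a cone containing $0$.

**Lemma 3.3.** *A point $x\in X$ lies in $\mathcal F$ if and only if $h(x)\le0$ for all $h\in A$.*

*Proof.* If $x\in\mathcal F$ and $b,c$ are as above, then $b(x)\le0$ and $c(x)\le0$.

If $x\notin C$, then (a) gives an affine $c\le\delta_C$ with $c(x)>0$, and $c\in A$. If $g(x,v)\notin-K$ for some $v\in\mathcal V$, then (a) gives $\lambda\in K^*$ with $(\lambda g)(x,v)>0$. By (b), some affine $b\le(\lambda g)(\cdot,v)$ has $b(x)>0$, and $b\in A$. □

We can now prove the theorem.

**Theorem 3.4** ([16, Theorem 3.9], with $f$ continuous). *Let $f:X\to\mathbb R$ be continuous and convex, and let $g(\cdot,v)$ be continuous and $K$-convex for each $v\in\mathcal V$. Let $\varepsilon\ge0$ and $\bar x\in\mathcal F$, and assume* (RCCCQ). *Then $\bar x$ is a robust ε-optimal solution of* (UP) *if and only if there are $\bar v\in\mathcal V$, $\bar\lambda\in K^*$ and $\varepsilon_1,\varepsilon_2,\varepsilon_3\ge0$ with*

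$$
0\in\partial_{\varepsilon_1}f(\bar x)+\partial_{\varepsilon_2}\big((\bar\lambda g)(\cdot,\bar v)\big)(\bar x)+\partial_{\varepsilon_3}\delta_C(\bar x),\tag{3.1}
$$

$$
\varepsilon_1+\varepsilon_2+\varepsilon_3-\varepsilon=(\bar\lambda g)(\bar x,\bar v).\tag{3.2}
$$

*Proof.* Put $m:=f(\bar x)-\varepsilon$. By (2.2), conditions (3.1) and (3.2) hold for some $\varepsilon_i\ge0$ exactly when there are affine functions $a,b,c$ with

$$
a\le f,\qquad b\le(\bar\lambda g)(\cdot,\bar v),\qquad c\le\delta_C,\qquad a+b+c\equiv m.\tag{3.3}
$$

Indeed, the $\varepsilon_i$ are the gaps at $\bar x$ in the three inequalities, (3.1) says that the slopes add up to $0$, and (3.2) says that the values at $\bar x$ add up to $m$. Setting $h=b+c$ and $a=m-h$, we see that the multipliers exist if and only if

$$
f+h\ge m\ \text{ on }X\quad\text{for some }h\in A.\tag{3.4}
$$

If (3.4) holds, then $f\ge m$ on $\mathcal F$ by Lemma 3.3.

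Conversely, suppose that $f\ge m$ on $\mathcal F$. Consider the convex cones

$$
P:=\{(x,t):\hat k(x,t)\le0\text{ for all }k\in A\},\qquad
G:=\{t(x,1,r):t>0,\ r>f(x)-m\}.
$$

The cone $G$ is convex because it consists of the positive multiples of a convex set. It is open in $X\times\mathbb R\times\mathbb R$ because it equals $\{(y,t,s):t>0,\ s/t>f(y/t)-m\}$ and $f$ is continuous. By Lemma 3.3, $(x,1)\in P$ if and only if $x\in\mathcal F$. Hence $G$ misses $P\times\{0\}$, since a common point would give $x\in\mathcal F$ with $f(x)<m$.

Lemma 2.1 now provides a functional $(x,t,r)\mapsto\hat h(x,t)+\beta r$ such that

$$
\hat h\le0\ \text{ on }P,\qquad\qquad h(x)+\beta r>0\ \text{ whenever }r>f(x)-m.\tag{3.5}
$$

Since $(\bar x,1)\in P$, we have $h(\bar x)\le0$. Taking $x=\bar x$ and $r=\varepsilon+1$ therefore gives $\beta>0$, and we rescale so that $\beta=1$. Letting $r\downarrow f(x)-m$ yields $f+h\ge m$ on $X$.

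Finally, $A$ is a closed convex cone by (RCCCQ). If $h\notin A$, then (a) would give $(x,t)\in P$ with $\hat h(x,t)>0$, contrary to (3.5). Thus $h\in A$, and (3.4) holds. □

**Remark 3.5.** Neither compactness nor convexity of $\mathcal V$ is needed, nor is joint continuity of $g$, although [16] assumes all three. Moreover, (RCCCQ) enters only in the last paragraph of the proof. Without it, that paragraph places $h$ in the weak* closed convex hull of $A$. For continuous $f$ and nonempty $\mathcal F$, this is the nontrivial implication of the Farkas lemma [16, Lemma 3.8]. So that lemma is a by-product of the argument.

**Remark 3.6.** The saving over the two-stage route of [5, 7] can be located precisely. That route needs the equality of $A$ with $\operatorname{epi}\delta_{\mathcal F}^*$. When this equality is proved by separation, the separating pair $(x,t)$ may have $t=0$. It then represents a recession direction and not a feasible point, and a further perturbation argument is required. Fenchel duality must still be applied afterwards. In the proof above, $G$ lies in the half-space $t>0$. The points of $P$ with $t\le0$ cannot meet it and never have to be examined.

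For $\varepsilon=0$ we recover the exact multiplier rule [16, Theorem 3.13], again for continuous $f$.

**Corollary 3.7.** *Under the assumptions of Theorem 3.4, $\bar x$ minimizes $f$ on $\mathcal F$ if and only if there are $\bar v\in\mathcal V$ and $\bar\lambda\in K^*$ with*

$$
0\in\partial f(\bar x)+\partial\big((\bar\lambda g)(\cdot,\bar v)\big)(\bar x)+\partial\delta_C(\bar x),\qquad(\bar\lambda g)(\bar x,\bar v)=0.
$$

*Proof.* For $\varepsilon=0$, the left side of (3.2) is nonnegative and the right side is nonpositive. Hence (3.2) holds exactly when all its terms vanish. □

## 4 Continuity of the Objective Function

This section is not needed for the proof of Theorem 3.4. Its purpose is to show that the continuity assumption is a necessary correction to the statement in [16].

Wachsmuth [17] showed that a finite lower semicontinuous convex function on an incomplete normed space can have an empty subdifferential everywhere. The next example is in the same spirit. In it, the multiplier rule fails for every $\varepsilon\ge0$.

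**Example 4.1.** Let $X$ be the space of finitely supported real sequences with the $\ell^2$ norm, so that $X^*=\ell^2$. Take $Y=Z=\mathbb R$, $K=\mathbb R_+$, $\mathcal V=\{0\}$, $g\equiv0$, and

$$
C=\{x:x_{2n}=0\text{ for all }n\ge1\},\qquad f(x)=\sum_{n\ge1}\max\Big\{\frac{x_{2n-1}}n,\ x_{2n}\Big\}.
$$

The function $f$ is finite and convex. It is also lower semicontinuous, being the sum of the continuous linear functional $\sum_n x_{2n-1}/n$ and the series of nonnegative continuous functions $\sum_n\max\{0,x_{2n}-x_{2n-1}/n\}$. We have $A=C^\perp\times\mathbb R_+$, so (RCCCQ) holds. Since $f\ge0=f(0)$ on $\mathcal F=C$, the point $\bar x=0$ is a robust ε-optimal solution for every $\varepsilon\ge0$.

Suppose that (3.1) holds. Then some $u\in C^\perp$ satisfies $\langle u,x\rangle\le f(x)+\varepsilon_1$ for all $x$. Let $e_j$ be the unit vectors and take $x=-s(ne_{2n-1}+e_{2n})$ with $s>0$. As $u_{2n-1}=0$, we get $-su_{2n}\le-s+\varepsilon_1$. Letting $s\to\infty$ gives $u_{2n}\ge1$ for all $n$, which is impossible in $\ell^2$.

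The last result determines when the multipliers exist for an arbitrary convex objective.

**Corollary 4.2.** *Keep the assumptions of Theorem 3.4, except that the convex function $f:X\to\mathbb R$ need not be continuous. Then there are $\bar v\in\mathcal V$, $\bar\lambda\in K^*$ and $\varepsilon_i\ge0$ satisfying* (3.1) *and* (3.2) *if and only if some continuous convex function $f_0\le f$ satisfies $f_0\ge f(\bar x)-\varepsilon$ on $\mathcal F$.*

*Proof.* Put $m=f(\bar x)-\varepsilon$. The equivalence of the multiplier conditions with (3.4) did not use continuity. If (3.4) holds, take $f_0=m-h$ and apply Lemma 3.3.

Conversely, given $f_0$, apply Theorem 3.4 to $f_0$ with the tolerance $f_0(\bar x)-m\ge0$. This gives $h\in A$ with $f_0+h\ge m$. Hence $f+h\ge m$, which is (3.4). □

Thus every instance in which the multipliers of [16, Theorem 3.9] exist follows from Theorem 3.4, applied to a continuous minorant of $f$.

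## 5 Conclusions

For a continuous convex objective and under (RCCCQ), we have derived the multiplier rule for robust ε-optimal solutions directly from the separation theorem. The rule says that three affine minorants add up to the constant $f(\bar x)-\varepsilon$, and separating two cones produces these minorants. For a discontinuous convex objective the rule can fail, and Corollary 4.2 describes exactly when the multipliers exist.
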